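# A PARAMETERIZED THREE-OPERATOR SPLITTING ALGORITHM FOR LEAST NORM SOLUTIONS WITHOUT COCOERCIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen obtained the least norm zero of $A+B+C$, with $A,B$ maximally monotone and $C$ cocoercive, as an iterated limit of a parameterized splitting algorithm. We give a single-loop version with vanishing stepsizes, which uses one resolvent of $A$, one resolvent of $B$ and one value of $C$ per iteration. It converges strongly to the least norm zero for every monotone $C$ with $\operatorname{dom}B\subset\operatorname{int}\operatorname{dom}C$, provided that the sum is maximally monotone and has a zero. No continuity or growth condition is imposed on $C$, and the parameters do not depend on the problem. For nonincreasing stepsizes and regularization parameters, our parameter conditions are also necessary. If a standard constraint qualification holds and the Tikhonov curve converges with Hölder order $\nu$, then parameters tuned to $\nu$ give the last-iterate error $O(k^{-\nu/(1+\nu)})$ for cocoercive $C$ and $O(k^{-\nu/(2+2\nu)})$ for general $C$. Both orders are optimal among methods that stay in the linear span of their resolvent and forward evaluations.

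**Keywords.** Least norm solution; Lower complexity bound; Maximally monotone operator; Splitting algorithm; Strong convergence.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. An operator $A:H\to2^H$ is monotone if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$, and maximally monotone if it also has no proper monotone extension. We write $\operatorname{Zer}(A)=A^{-1}(0)$ and $J_{\gamma A}=(I+\gamma A)^{-1}$. A map $C:H\to H$ is $\beta$-cocoercive, where $\beta>0$, if $\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$.

Given maximally monotone operators $A,B$ and a monotone operator $C$, we study the problem of

$$\text{finding the element } p \text{ of least norm in } \operatorname{Zer}(A+B+C).\tag{1.1}$$

The operators $A$ and $B$ are available through their resolvents, and $C$ only through its values.

For cocoercive $C$, Davis and Yin [8] introduced a three-operator splitting algorithm that converges weakly to some zero of the sum. For $C=0$, Wang and Wang [17] put a parameter into the Douglas–Rachford algorithm in order to single out the least norm zero in Euclidean spaces. In 2021, Zhang and Chen [20] combined the two ideas in the iteration

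$$\begin{cases}x_k=J_{\gamma B}(z_k),\\ y_k=J_{\gamma A}\{[2-\gamma(2-\alpha)]x_k-z_k-\gamma Cx_k\},\\ z_{k+1}=z_k+\lambda_k(y_k-x_k).\end{cases}\tag{1.2}$$

They assumed that $C$ is $\beta$-cocoercive, that $\gamma<\beta$, and that $0$ is a relative interior point of $\operatorname{dom}A-\operatorname{dom}B$. The last assumption serves to make the sum maximally monotone. Its standard form in a general Hilbert space is

$$\bigcup_{t>0}t(\operatorname{dom}A-\operatorname{dom}B)\ \text{ is a closed linear subspace of }H.\tag{1.3}$$

Their main result [20, Theorems 3.1 and 3.2] has two stages. For fixed $\alpha<2$, the sequence $\{x_k\}$ converges weakly to the zero of $A+B+C+(2-\alpha)I$. These zeros then tend to $p$ as $\alpha\uparrow2$. Thus $p$ is reached through infinitely many infinite runs, with no estimate of the distance to $p$.

Several lines of work remove one or another of these limitations. Boţ, Csetnek and Meier [4] obtained strong convergence of splitting algorithms in a single loop. For the Douglas–Rachford algorithm, their limit is the least norm fixed point, whose image under $J_{\gamma B}$ need not be $p$. Ryu and Vũ [15] and Rieger and Tam [13] treated monotone Lipschitz operators $C$, with weak convergence to an unspecified zero. Yurtsever, Gu and Sra [19] allowed subgradient steps in convex minimization and bounded the objective error of averaged iterates. Passty [12] proved weak ergodic convergence for products of resolvents when the sum is maximal. Iterative regularization, due to Bakushinskii and Polyak [2] and Bruck [5], finds least norm solutions by forward steps for one operator or a variational inequality. Recent developments concern Lipschitz monotone equations [6], hierarchical variational inequalities with an inner loop [7], and smooth-plus-nonsmooth convex minimization [16]. We know of no earlier result that solves (1.1) with two general resolvents and forward steps on a general monotone operator.

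We let $\alpha$ and $\gamma$ vary together in (1.2), rescale the auxiliary variable, and truncate very large values of $C$. This leads to three results.

- If $A+B+C$ is maximally monotone and has a zero, and $\operatorname{dom}B\subset\operatorname{int}\operatorname{dom}C$, then a single run converges strongly to $p$ (Theorem 3.1). The operator $C$ may be set-valued, discontinuous, and unbounded on bounded sets.
- Within the parameter ranges of the algorithm, we determine exactly which stepsizes and regularization parameters guarantee this convergence (Theorem 3.2).
- Under (1.3) and a Hölder condition on the Tikhonov curve, we obtain last-iterate rates (Theorem 4.1). For cocoercive $C$ and for general $C$, they match lower bounds for all span methods (Theorem 5.1).

Section 2 collects the tools. Section 3 presents the algorithm and its convergence, Section 4 gives the rates, and Section 5 gives the examples behind the lower bounds.

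## 2. PRELIMINARIES

The letter $K$ denotes a positive constant that is independent of the running indices and may change from line to line.

**Lemma 2.1.** [14] *A monotone operator on $H$ is bounded on a neighborhood of each interior point of its domain.*

**Lemma 2.2.** [3, Chapter 23] *Let $M$ be maximally monotone. For each $\eta>0$, the operator $M+\eta I$ has a unique zero $p_\eta$.*

(i) *If $\operatorname{Zer}(M)\neq\emptyset$, then this set has a unique element $p$ of least norm, $\|p_\eta\|\le\|p\|$, and $p_\eta\to p$ as $\eta\downarrow0$.*

(ii) *If $\operatorname{Zer}(M)=\emptyset$, then $\|p_\eta\|\to\infty$ as $\eta\downarrow0$.*

The family $\{p_\eta\}$ is called the Tikhonov curve of $M$.

Let $\tau_k\in(0,\frac12]$ satisfy $\sum_k\tau_k=\infty$. Put $k_1=1$, and let $k_{i+1}$ be the least index for which the *window* $I_i=\{k_i,\dots,k_{i+1}-1\}$ satisfies $\sum_{k\in I_i}\tau_k\ge1$. This sum is then less than $3/2$. We call a nonnegative sequence $\{\sigma_k\}$ *negligible* if
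$$\sum_{k\in I_i}\sigma_k\to0\quad\text{as }i\to\infty.$$
Summable sequences and sequences that are $o(\tau_k)$ are negligible. So are finite sums and bounded multiples of negligible sequences. The next lemma is a variant of a familiar one; compare [18].

**Lemma 2.3.** *Let $\kappa\in(0,1]$ and $D\ge0$, and let $\{\sigma_k\}$ be negligible. If $t_k\ge0$ and*
$$t_{k+1}\le(1-\kappa\tau_k)t_k+D\tau_k+\sigma_k(1+t_k)$$
*for all large $k$, then $\limsup_k t_k\le D/\kappa$.*

*Proof.* Put $r_k=\max\{t_k-D/\kappa,0\}$, $D'=1+D/\kappa$ and $S_i=\sum_{k\in I_i}\sigma_k$. For large $k$ we have $r_{k+1}\le e^{\sigma_k-\kappa\tau_k}r_k+D'\sigma_k$. Hence, for large $i$,
$$r_{k_{i+1}}\le e^{S_i}(e^{-\kappa}r_{k_i}+D'S_i),\qquad \max_{k\in I_i}r_k\le e^{S_i}(r_{k_i}+D'S_i).$$
Since $S_i\to0$, the first inequality gives $r_{k_i}\to0$, and the second then gives $r_k\to0$. $\square$

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

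### 3.1. The single-loop parameterized algorithm

The following conditions are in force in Sections 3 and 4.

Condition (i) $A$ and $B$ are maximally monotone.

Condition (ii) $C:H\to2^H$ is monotone and $\operatorname{dom}B\subset\operatorname{int}\operatorname{dom}C$.

Condition (iii) $A+B+C$ is maximally monotone.

By the sum theorems in [3, Chapter 25], Condition (iii) follows from (i), (ii) and (1.3) whenever $C$ is maximally monotone. In particular, it holds in the cocoercive setting of [20]. From now on, $p$ and $p_\eta$ refer to $M=A+B+C$.

**Algorithm 3.1. Initialization:** Choose $z_1\in H$ and nonincreasing positive sequences $\{\gamma_k\}_{k\ge0}$ and $\{\varepsilon_k\}_{k\ge1}$ with
$$\tau_k:=\gamma_k\varepsilon_k\le\tfrac12 .$$
Choose $\underline\lambda\in(0,1]$, relaxation parameters $\lambda_k\in[\underline\lambda,2-\underline\lambda]$, and levels $R_k\in[1,\infty]$ with $R_k\to\infty$.

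**Iterative steps:** For $k=1,2,\dots$, perform the following steps.

**Step 1.** With $\rho_k=\min\{\gamma_k/\gamma_{k-1},\,1-\tau_k\}$, set
$$x_k=J_{\gamma_{k-1}B}(z_k),\qquad w_k=x_k+\rho_k(z_k-x_k).$$

**Step 2.** Take any $g_k\in Cx_k$. Let $c_k$ be its projection onto the closed ball with center $0$ and radius $R_k(1+\|x_k\|)$. Set
$$y_k=J_{\gamma_kA}\{(2-\gamma_k\varepsilon_k)x_k-w_k-\gamma_kc_k\}.$$

**Step 3.** Set
$$z_{k+1}=w_k+\lambda_k(y_k-x_k).$$

**Remark 3.1.** The number $\varepsilon_k$ plays the role of $2-\alpha$. If $\rho_k=\gamma_k/\gamma_{k-1}$, then $x_k=J_{\gamma_kB}(w_k)$. Apart from the truncation, the iteration is then one step of (1.2) from $w_k$. This way of changing the stepsize comes from the accelerated scheme in [8]; see also [9]. The cap $1-\tau_k$ applies a shrinkage like that of [4] to $z_k-x_k$. The truncation is related to normalized subgradient steps [1].

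The first lemma shows that truncation at a high level preserves monotonicity with respect to a fixed point of the graph.

**Lemma 3.1.** *Let $q\in\operatorname{int}\operatorname{dom}C$ and $c\in Cq$. Then $\langle x_k-q,c_k-c\rangle\ge0$ for all large $k$.*

*Proof.* By Lemma 2.1, there are $r,L>0$ such that $C$ has nonempty values, all of norm at most $L$, on the closed ball with center $q$ and radius $r$.

If $c_k=g_k$, the claim follows from monotonicity. Otherwise $c_k=tg_k$ with $0<t<1$, and $\|c_k\|=R_k(1+\|x_k\|)$. Monotonicity between $x_k$ and $q+rg_k/\|g_k\|$ gives
$$\langle x_k-q,g_k\rangle\ge r\|g_k\|-L(\|x_k-q\|+r).$$
Multiplying by $t$ and using $\|c\|\le L$, we obtain
$$\langle x_k-q,c_k-c\rangle\ge rR_k(1+\|x_k\|)-L(2\|x_k-q\|+r).$$
The right side is nonnegative once $R_k$ exceeds a constant that depends only on $q$, $r$ and $L$. $\square$

**Lemma 3.2.** *Let $\eta\ge0$, and let $a\in Aq$, $b\in Bq$, $c\in Cq$ satisfy $a+b+c=-\eta q$. Put $\Lambda=2/\underline\lambda$ and*
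$$W_k=\|z_k-q-\gamma_{k-1}b\|^2,\qquad E_k=-2\lambda_k\gamma_k\langle x_k-q,c_k-c\rangle+2\Lambda\gamma_k^2\|c_k-c\|^2 .$$
*Then $\|x_k-q\|^2\le W_k$, and*

$$\begin{aligned}W_{k+1}\le{}&(1-\tau_k)W_k+\tau_k\|x_k-q\|^2-2\lambda_k\gamma_k\langle x_k-q,\varepsilon_kx_k-\eta q\rangle\\&+2\Lambda\gamma_k^2\|\varepsilon_kx_k-\eta q\|^2+\tau_k\gamma_k\|b\|\big(2\|x_k-q\|+\gamma_k\|b\|\big)+E_k.\end{aligned}\tag{3.1}$$

*Proof.* We drop the index $k$ from $\gamma_k,\lambda_k,\tau_k,\rho_k$. Put
$$\xi=x_k-q,\qquad u=(z_k-x_k)/\gamma_{k-1}\in Bx_k,\qquad \mu=\langle\xi,u-b\rangle\ge0.$$
Then
$$W_k-\|\xi\|^2=2\gamma_{k-1}\mu+\gamma_{k-1}^2\|u-b\|^2\ge0,\tag{3.2}$$
which proves the first claim.

Define $\delta=\delta_k$ by $\rho\gamma_{k-1}=(1-\delta)\gamma$. Since $\gamma\le\gamma_{k-1}$,
$$\delta=\max\{0,\,1-(1-\tau)\gamma_{k-1}/\gamma\}\in[0,\tau],\qquad w_k=x_k+\gamma(1-\delta)u.\tag{3.3}$$
Set
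$$d=x_k-y_k,\qquad v=\gamma[(1-\delta)(u-b)-\delta b],\qquad e=c_k-c+\varepsilon_kx_k-\eta q .$$
Step 2 says that $a+\gamma^{-1}(d-v-\gamma e)\in Ay_k$. Since $y_k-q=\xi-d$, monotonicity of $A$ gives $\langle\xi-d,d-v-\gamma e\rangle\ge0$, that is,
$$\langle d,\xi+v\rangle\ge\|d\|^2+\langle\xi,v\rangle+\gamma\langle\xi-d,e\rangle .$$
By Step 3, $W_{k+1}=\|\xi+v-\lambda d\|^2$. Therefore
$$\begin{aligned}W_{k+1}\le{}&\|\xi\|^2+2(1-\lambda)\langle\xi,v\rangle+\|v\|^2-2\lambda\gamma\langle\xi,e\rangle\\&+\big[2\lambda\gamma\langle d,e\rangle-\lambda(2-\lambda)\|d\|^2\big].\end{aligned}\tag{3.4}$$
The expression in square brackets is at most
$$\frac{\lambda}{2-\lambda}\gamma^2\|e\|^2\le2\Lambda\gamma^2\big(\|c_k-c\|^2+\|\varepsilon_kx_k-\eta q\|^2\big).$$
Next, (3.3), the bound $|1-\lambda|\le1$ and the convexity of $\|\cdot\|^2$ give
$$2(1-\lambda)\langle\xi,v\rangle\le2\rho\gamma_{k-1}\mu+2\tau\gamma\|\xi\|\|b\|,\qquad \|v\|^2\le\rho\gamma_{k-1}^2\|u-b\|^2+\tau\gamma^2\|b\|^2 .$$
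By (3.2), the two terms containing $\rho$ add up to $\rho(W_k-\|\xi\|^2)$, which is at most $(1-\tau)(W_k-\|\xi\|^2)$. Substituting these bounds in (3.4) yields (3.1). $\square$

### 3.2. Convergence analysis

From here on, negligibility refers to $\tau_k=\gamma_k\varepsilon_k$.

**Theorem 3.1.** *Assume Conditions (i)–(iii) and*
$$\gamma_k\to0,\qquad\varepsilon_k\to0,\qquad\sum_k\gamma_k\varepsilon_k=\infty.\tag{3.5}$$
*Assume also one of the following:*

(a) *$C$ is cocoercive;*

(b) *$\{\gamma_k^2\}$ is negligible, and there is $L$ such that $\|g\|\le L(1+\|x\|)$ whenever $g\in Cx$;*

(c) *$\{\gamma_k^2R_k^2\}$ is negligible.*

*Then Algorithm 3.1 has the following properties.*

(1) *If $\operatorname{Zer}(A+B+C)\ne\emptyset$, then $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge strongly to the least norm zero $p$.*

(2) *If $\operatorname{Zer}(A+B+C)=\emptyset$, then $\{x_k\}$ is unbounded.*

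*Proof.* We write $\{\sigma_k\}$ for a negligible sequence that may change from line to line. All inequalities below hold for large $k$.

Fix $\eta,q,a,b,c$ as in Lemma 3.2. In case (a), $C$ is Lipschitz, so eventually $c_k=Cx_k$ and
$$E_k\le-2\gamma_k(\underline\lambda\beta-\Lambda\gamma_k)\|c_k-c\|^2\le0.\tag{3.6}$$
In cases (b) and (c), the first term of $E_k$ is nonpositive by Lemma 3.1. The second term is at most $K\gamma_k^2(1+\|x_k\|^2)$ in case (b), and at most $K\gamma_k^2R_k^2(1+\|x_k\|^2)$ in case (c). Moreover, $\tau_k^2$ and $\tau_k\gamma_k$ are $o(\tau_k)$. In all three cases, (3.1) therefore gives

$$\begin{aligned}W_{k+1}\le{}&(1-\tau_k)W_k+\tau_k\|x_k-q\|^2-2\lambda_k\tau_k\langle x_k-q,x_k\rangle\\&+2\lambda_k\gamma_k\eta\langle x_k-q,q\rangle+4\Lambda\gamma_k^2\eta^2\|q\|^2+\sigma_k(1+\|x_k\|^2).\end{aligned}\tag{3.7}$$

(1) We use (3.7) at two points and combine the results so that the terms $\|x_k\|^2$ of order $\tau_k$ cancel.

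First take $q=p$ and $\eta=0$, and denote the corresponding $W_k$ by $V_k$. We have $\|x_k-p\|^2\le V_k$ and
$$-2\langle x_k-p,x_k\rangle=\|p\|^2-\|x_k\|^2-\|x_k-p\|^2 .$$
Hence
$$V_{k+1}\le(1-\underline\lambda\tau_k)V_k+\lambda_k\tau_k(\|p\|^2-\|x_k\|^2)+\sigma_k(1+V_k).\tag{3.8}$$
By Lemma 2.3, $\{V_k\}$ is bounded. So are $\{x_k\}$ and $\{z_k\}$.

Now fix $\eta>0$ and take $q=p_\eta$. The corresponding sequence $\{W_k\}$ is bounded because $\{z_k\}$ is. Since $2\langle x_k-q,q\rangle\le\|x_k\|^2-\|q\|^2$, inequality (3.7) yields
$$W_{k+1}\le W_k+\lambda_k\gamma_k\eta(\|x_k\|^2-\|p_\eta\|^2)+K(\tau_k+\gamma_k^2)+\sigma_k .$$
Multiply by $\varepsilon_k/\eta$. Using $\varepsilon_{k+1}\le\varepsilon_k$ and $\varepsilon_k(\tau_k+\gamma_k^2)=o(\tau_k)$, we find
$$\frac{\varepsilon_{k+1}}{\eta}W_{k+1}\le\frac{\varepsilon_k}{\eta}W_k+\lambda_k\tau_k(\|x_k\|^2-\|p_\eta\|^2)+\sigma_k.\tag{3.9}$$

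Put $U_k=V_k+\varepsilon_kW_k/\eta$, and add (3.8) and (3.9). Since $\tau_k\varepsilon_kW_k=o(\tau_k)$ and $\|p_\eta\|\le\|p\|$,
$$U_{k+1}\le(1-\underline\lambda\tau_k)U_k+2\tau_k(\|p\|^2-\|p_\eta\|^2)+\sigma_k .$$
Lemma 2.3 now gives
$$\limsup_kV_k\le\limsup_kU_k\le\frac{2}{\underline\lambda}(\|p\|^2-\|p_\eta\|^2).$$
The sequence $\{V_k\}$ does not depend on $\eta$. Letting $\eta\downarrow0$ and using Lemma 2.2, we obtain $V_k\to0$. Thus $x_k\to p$, and $z_k\to p$ because $\gamma_k\to0$. It follows that $w_k\to p$ and that $y_k=x_k+(z_{k+1}-w_k)/\lambda_k\to p$.

(2) Suppose that $\{x_k\}$ is bounded. By Lemma 2.2, some $q=p_\eta$ satisfies $\|q\|>\sup_k\|x_k\|$. Then $\langle x_k-q,q\rangle\le-\omega$ for some $\omega>0$ and all $k$. Since $\tau_k+\gamma_k^2=o(\gamma_k)$, inequality (3.7) gives
$$W_{k+1}\le W_k-\underline\lambda\eta\omega\gamma_k+\sigma_k\le W_k-\tau_k+\sigma_k .$$
Summation over the windows forces $W_{k_i}\to-\infty$, which is impossible. $\square$

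**Remark 3.2.** Case (c) places no further assumption on $C$. For example, the choice
$$\gamma_k=(k+1)^{-2/3},\qquad\varepsilon_k=\tfrac12(k+1)^{-1/3},\qquad\lambda_k=1,\qquad R_k=1+\log k$$
solves every solvable problem that satisfies Conditions (i)–(iii). For this choice, $\rho_k=\gamma_k/\gamma_{k-1}$ for all $k$. By case (b), the truncation can be omitted when $C$ is Lipschitz.

### 3.3. The necessity of the parameter conditions

We say that Algorithm 3.1 *succeeds* on a class of problems if $x_k\to p$ for every solvable problem in the class that satisfies Conditions (i)–(iii), in every Hilbert space, for every $z_1$ and every choice of the $g_k$.

**Theorem 3.2.** *Fix $\{\gamma_k\}$, $\{\varepsilon_k\}$ and $\{\lambda_k\}$ as in the initialization of Algorithm 3.1.*

(1) *For any admissible $\{R_k\}$, the algorithm succeeds on the problems with cocoercive $C$ if and only if (3.5) holds.*

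(2) *There is an admissible $\{R_k\}$ for which it succeeds on all problems if and only if (3.5) holds and $\{\gamma_k^2\}$ is negligible.*

*Proof.* Sufficiency follows from Theorem 3.1. In (2), put $S_i=\sum_{k\in I_i}\gamma_k^2$ and take $R_k=\max\{1,S_i^{-1/4}\}$ for $k\in I_i$.

We prove necessity by four examples, in which the truncation is never active. The first three have cocoercive $C$. Note that for $A=B=0$ the algorithm reduces to
$$x_{k+1}=(1-\lambda_k\tau_k)x_k-\lambda_k\gamma_kc_k,\qquad 0<\lambda_k\tau_k<1.\tag{3.10}$$

*The series $\sum_k\tau_k$ must diverge.* Take $A=B=C=0$ and $z_1\neq0$. If $\sum_k\tau_k<\infty$, then (3.10) has a nonzero limit, whereas $p=0$. We assume from now on that the series diverges.

*The sequence $\{\varepsilon_k\}$ must vanish.* Take $H=\mathbb R$, $A=B=0$ and $Cx=x-1$, so that $p=1$. If $\lim_k\varepsilon_k>0$ and $x_k\to1$, then
$$x_{k+1}-x_k=-\lambda_k\gamma_k(x_k-1+\varepsilon_kx_k)\le-\underline\lambda\tau_k/2$$
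for large $k$, a contradiction.

*The sequence $\{\gamma_k\}$ must vanish.* Let $S$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $b_0$ be a unit vector. Take $Bx=Sx+b_0$, $A=-B$ and $C=0$. Conditions (i)–(iii) hold and $p=0$. With $\delta_k$ as in (3.3), the algorithm gives
$$\begin{aligned}(I-\gamma_kS)(y_k-x_k)&=\gamma_k\delta_kBx_k-\tau_kx_k,\\ (I+\gamma_kS)(x_{k+1}-x_k)&=\lambda_k(y_k-x_k)-\gamma_k\delta_kBx_k .\end{aligned}$$
Consequently,
$$(1+\gamma_k^2)(x_{k+1}-x_k)=\gamma_k\delta_k[(\lambda_k-1)I+\gamma_kS]Bx_k-\lambda_k\tau_kx_k .$$
If $x_k\to0$, it follows that
$$(1+\gamma_k^2)\langle x_{k+1}-x_k,Sb_0\rangle=\gamma_k^2\delta_k+o(\tau_k).$$
By (3.3), $\delta_k\ge\tau_k-(\gamma_{k-1}/\gamma_k-1)$. If $\lim_k\gamma_k>0$, the subtracted terms are summable. Then $\langle x_k,Sb_0\rangle\to\infty$, a contradiction.

*In (2), $\{\gamma_k^2\}$ must be negligible.* We may now assume (3.5). On $\ell^2$, with standard basis $\{e_i\}$, let $h(x)=\sup_i(-x(i))$. This function is convex and Lipschitz, and it attains its minimum $0$ exactly on the nonnegative sequences. Take $A=B=0$, $C=\partial h$ and $z_1=0$, so that $p=0$.

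If $x_k$ is nonnegative and supported in $\{1,\dots,k-1\}$, then $g_k=-e_k$ belongs to $\partial h(x_k)$. By (3.10) and induction, this choice is available at every step. It gives
$$\|x_{k_{i+1}}\|^2\ge\underline\lambda^2\prod_{k\in I_i}(1-\lambda_k\tau_k)^2\sum_{k\in I_i}\gamma_k^2 .$$
The products are bounded away from zero, because $\tau_k\to0$ and $\sum_{k\in I_i}\tau_k<3/2$. Hence $x_k\to0$ forces $\{\gamma_k^2\}$ to be negligible. $\square$

## 4. THE RATE OF CONVERGENCE

In this section we assume that $Z=\operatorname{Zer}(A+B+C)$ is nonempty, that (1.3) holds, and that for some $\nu>0$,
$$\|p_\eta-p\|=O(\eta^\nu)\quad\text{as }\eta\downarrow0.\tag{4.1}$$

For instance, (4.1) follows from an error bound $\operatorname{dist}(x,Z)\le K\operatorname{dist}(0,Mx)^{2\nu}$ near $p$. Indeed, $-\eta p_\eta\in Mp_\eta$, while monotonicity and the minimality of $\|p\|$ give
$$\|p_\eta-p\|^2\le\langle p,p-p_\eta\rangle\le\|p\|\operatorname{dist}(p_\eta,Z).$$

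Condition (1.3) enters the rate analysis only through the next lemma, which uses the classical uniform boundedness argument.

**Lemma 4.1.** *There are $a_\eta\in Ap_\eta$, $b_\eta\in Bp_\eta$ and $c_\eta\in Cp_\eta$ with $a_\eta+b_\eta+c_\eta=-\eta p_\eta$ such that $b_\eta$ stays bounded as $\eta\downarrow0$.*

*Proof.* Start with any such decomposition. By Lemmas 2.1 and 2.2, there is $\eta_0>0$ such that $c_\eta$, and hence $r_\eta=a_\eta+b_\eta$, is bounded for $\eta\le\eta_0$.

Let $Y$ be the subspace in (1.3). It contains $\operatorname{dom}A-\operatorname{dom}A$ and $\operatorname{dom}B-\operatorname{dom}B$. By maximality, the values of $A$ and $B$ are therefore invariant under translation by $Y^\perp$. After moving the $Y^\perp$-component of $b_\eta$ to $a_\eta$, we may assume that $b_\eta\in Y$.

Let $a'\in Ay$ and $b'\in Bx$. Adding the monotonicity inequalities of $A$ and $B$ gives
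$$\langle x-y,b_\eta\rangle\le\langle p_\eta-y,r_\eta-a'\rangle-\langle p_\eta-x,b'\rangle .$$
The right side is bounded for $\eta\le\eta_0$. Every vector of $Y=-Y$ is a positive multiple of such a difference $x-y$. Thus $\{b_\eta\}_{\eta\le\eta_0}$ is weakly bounded in $Y$, and so it is bounded. $\square$

**Theorem 4.1.** *Assume Conditions (i)–(iii), $Z\ne\emptyset$, (1.3) and (4.1). Let $\theta\in(0,1)$, $m\ge2/\underline\lambda$ and $R_k=1+\log k$. Suppose that, for all large $j$,*
$$\varepsilon_k=2^{-\theta j},\qquad\gamma_k=m\,2^{-(1-\theta)j}\qquad(2^j\le k<2^{j+1}).$$
*Then $\|x_k-p\|=O(k^{-s})$ in each of the following cases:*

(1) *$C$ is cocoercive, and $s=\min\{\theta\nu,1-\theta\}$;*

(2) *$C$ is single-valued and Lipschitz near $p$, $\theta<\frac12$, and $s=\min\{\theta\nu,1-\theta\}$;*

(3) *$\theta<\frac12$, and $s=\min\{\theta\nu,\frac12-\theta\}$.*

*In particular, $\theta=1/(1+\nu)$ gives $s=\nu/(1+\nu)$ in case (1), and also in case (2) if $\nu>1$. The choice $\theta=1/(2+2\nu)$ gives $s=\nu/(2+2\nu)$ in case (3).*

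*Proof.* The numbers $\tau_k$ add up to $m$ on each late dyadic block, so (3.5) holds. If $\theta<\frac12$, then $\gamma_k^2R_k^2=o(\tau_k)$. Hence $x_k\to p$ in all three cases, by Theorem 3.1. By Lemma 2.1, the $g_k$ are eventually bounded, so $c_k=g_k$ for large $k$.

Fix a large $j$, and write $\eta,\gamma,\tau$ for the values of $\varepsilon_k,\gamma_k,\tau_k$ on the block $2^j\le k<2^{j+1}$. Apply Lemma 3.2 with $q=p_\eta$ and the decomposition from Lemma 4.1. With $\xi_k=x_k-p_\eta$, we have $\varepsilon_kx_k-\eta q=\eta\xi_k$. Thus, on the block,
$$W_{k+1}\le(1-\tau)W_k+\tau(1-2\underline\lambda+2\Lambda\tau)\|\xi_k\|^2+K\tau\gamma(\|\xi_k\|+\gamma)+E_k ,$$
where $K$ does not depend on $j$.

In case (1), $E_k\le0$ by (3.6). In case (2), monotonicity and the Lipschitz property give $E_k\le K\gamma^2\|\xi_k\|^2$, and $\gamma^2=o(\tau)$ as $j\to\infty$. In case (3), monotonicity and local boundedness give $E_k\le K\gamma^2=K\tau\gamma/\eta$.

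Put $\chi_j=\gamma$ in cases (1) and (2), and $\chi_j=\sqrt{\gamma/\eta}\ge\gamma$ in case (3). In every case,
$$\eta^\nu+\chi_j\le K2^{-sj}.$$
Young's inequality bounds the term $K\tau\gamma\|\xi_k\|$ by $\frac12\underline\lambda\tau\|\xi_k\|^2+K'\tau\gamma^2$. For large $j$, we conclude that
$$W_{k+1}\le(1-\tau)W_k+(1-\underline\lambda)\tau\|\xi_k\|^2+K\tau\chi_j^2\le(1-\underline\lambda\tau)W_k+K\tau\chi_j^2 .$$
Iterating over the block gives
$$\sqrt{W_k}\le(1-\underline\lambda\tau)^{(k-2^j)/2}\sqrt{W_{2^j}}+K\chi_j\qquad(2^j\le k\le2^{j+1}).\tag{4.2}$$
For the same indices $k$, we have $\gamma_{k-1}\le2\gamma$, and therefore
$$\big|\sqrt{W_k}-\|z_k-p\|\big|\le\|p_\eta-p\|+\gamma_{k-1}\|b_\eta\|\le K2^{-sj}.\tag{4.3}$$

Let $D_j=\|z_{2^j}-p\|$. Since $2^j\underline\lambda\tau=\underline\lambda m\ge2$, inequalities (4.2) and (4.3) yield
$$D_{j+1}\le e^{-1}D_j+K2^{-sj}.$$
Because $s<1$, we have $e^{-1}<2^{-s}$, and so $D_j=O(2^{-sj})$. Finally, (4.2) and (4.3) show that on the $j$th block,
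$$\|x_k-p\|\le\sqrt{W_k}+\|p_\eta-p\|\le D_j+K2^{-sj}=O(k^{-s}).\qquad\square$$

## 5. EXAMPLES AND LOWER BOUNDS

A *span method* produces vectors $v_1,v_2,\dots$, one per call. Each $v_k$ is $J_{tA}(z)$, $J_{tB}(z)$ or an element of $Cz$, where $t>0$ and $z\in\operatorname{span}\{v_1,\dots,v_{k-1}\}$ may be chosen by any rule. The output $\hat x_k$ after $k$ calls lies in $\operatorname{span}\{v_1,\dots,v_k\}$.

When started at $0$, Algorithm 3.1 is a span method with three calls per iteration. So are (1.2) and its inertial version in [20], with any parameters and restarts.

The two examples below adapt the chain constructions of complexity theory [10, 11]. We work in $H=\ell^2$ and put $H_n=\operatorname{span}\{e_1,\dots,e_n\}$, with $H_0=\{0\}$. Given $s>0$, let
$$p(i)=i^{-s-1/2}\qquad(i\ge1).$$

**Example 5.1.** Let $s=\nu/(1+\nu)$. Define
$$\phi_1(x)=x(1)-1,\qquad\phi_j(x)=x(j)-\frac{p(j)}{p(j-1)}\,x(j-1)\quad(j\ge2),$$
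and put
$$f=\Big(\sum_{j\text{ even}}\phi_j^2\Big)^{1/2},\qquad g=\Big(\sum_{j\text{ odd}}\phi_j^2\Big)^{1/2},\qquad F=f+g .$$
These functions are convex and Lipschitz, and $F$ vanishes only at $p$. Take $A=\partial f$, $B=\partial g$ and $C=0$.

**Example 5.2.** Let $s=\nu/(2+2\nu)$ and $F(x)=\sup_i\,(p(i)-x(i))$. This function is convex, Lipschitz and nonnegative. It vanishes exactly when $x\ge p$ coordinatewise. Take $A=B=0$ and $C=\partial F$.

**Theorem 5.1.** *Let $\nu>0$. Both examples satisfy Conditions (i)–(iii), (1.3) and (4.1), and have $p$ as their least norm solution. On each of them, with the corresponding value of $s$, every span method satisfies*
$$\|\hat x_k-p\|\ge(2s)^{-1/2}(k+1)^{-s}\qquad(k\ge1).$$
*Thus the exponents $\nu/(1+\nu)$ and $\nu/(2+2\nu)$ in Theorem 4.1 cannot be improved by any span method.*

*Proof.* In both examples, all operators have full domain and $A+B+C=\partial F$. Hence Conditions (i)–(iii) and (1.3) hold, and $p$ is the least norm zero.

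*The lower bound.* We show that every call at a point $z\in H_n$ returns a vector in $H_{n+1}$.

In Example 5.1, let $n'\in\{n,n+1\}$ be even when the function is $f$, and odd when it is $g$. Setting the coordinates of $x$ beyond $n'$ to zero does not increase that function. It strictly decreases $\|x-z\|$ unless $x\in H_{n'}$. Hence every proximal point of $z$ lies in $H_{n'}$.

In Example 5.2, the term of $F(z)$ with index $n+1$ equals $p(n+1)$, while all later terms are at most $p(n+2)<p(n+1)$. Near $z$, the function $F$ therefore depends only on the first $n+1$ coordinates. Hence $\partial F(z)\subset H_{n+1}$.

The calls to zero operators add no new coordinate. By induction, $\hat x_k\in H_k$, and so
$$\|\hat x_k-p\|^2\ge\sum_{i>k}i^{-2s-1}\ge\frac{(k+1)^{-2s}}{2s}.$$

*Verification of (4.1).* We first prove that, for all $x\in H$ and $n\ge1$,
$$\sum_{i\le n}p(i)\,(p(i)-x(i))\le Kn^{s/\nu}F(x).\tag{5.1}$$

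In Example 5.1, telescoping gives $x(i)/p(i)-1=\sum_{j\le i}\phi_j(x)/p(j)$. The left side of (5.1) thus equals
$$-\sum_{j\le n}\frac{\phi_j(x)}{p(j)}\sum_{i=j}^np(i)^2\le K\sum_{j\le n}j^{1/2-s}|\phi_j(x)|\le Kn^{1-s}F(x).$$
The last step uses the Cauchy–Schwarz inequality and $s<1$. Since $1-s=s/\nu$, this is (5.1).

In Example 5.2, the left side of (5.1) is at most $F(x)\sum_{i\le n}p(i)\le Kn^{1/2-s}F(x)$, and $\frac12-s=s/\nu$.

The point $p_\eta$ minimizes $F+\frac\eta2\|\cdot\|^2$, and $F(p)=0$. Combining this with (5.1) and the bound $\sum_{i>n}p(i)^2\le n^{-2s}/(2s)$, we find a constant $K_0$ such that
$$F(p_\eta)+\frac\eta2\|p_\eta-p\|^2\le\eta\langle p,p-p_\eta\rangle\le K_0\eta\,n^{s/\nu}F(p_\eta)+K_0\eta\,n^{-s}\|p_\eta-p\| .$$
For small $\eta$, choose $n=\lfloor(K_0\eta)^{-\nu/s}\rfloor$. The first term on the right is then at most $F(p_\eta)$. Hence $\|p_\eta-p\|\le2K_0n^{-s}=O(\eta^\nu)$. $\square$

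**Remark 5.1.** The optimal exponents require $\theta$ to be chosen from $\nu$, whereas Theorem 3.1 requires no such information. If $C$ is Lipschitz but not cocoercive and $\nu\le1$, then Theorem 4.1 gives every exponent below $\nu/2$. We do not claim optimality in that case.
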